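# What One Scale Reveals About Data Mixing Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Zheng (2026) explain data mixing by two terms, capacity competition and noise reduction, derived for domains with disjoint power-law tails. They fit these terms at one scale and then substitute a larger one. We ask what a perfect fit at one scale determines when the tails may overlap. The two terms give opposite answers.

For every $r\ge1$, we construct a corpus of exactly Zipfian domains that behaves at capacity $N$ as the disjoint-tail corpus does at capacity $N^r$. The equality holds for every mixture and every $N$, even when the domain exponents differ. More generally, an effective capacity $g(N)$ can be realized for all disjoint-tail models if and only if $g'=\varphi\circ g$ for a Bernstein function $\varphi$.

In contrast, the noise term at one token budget determines every self-similar corpus, apart from skills that are equally frequent in all domains. It therefore determines the data-limited optimal mixtures at every budget.

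## 1 Introduction

Mixing experiments are affordable only on small models, so a mixing law is useful to the extent that it extrapolates. Dai and Zheng (2026) propose the law

$$
c_i\,x_i^*(h,N)^{-b_i}+A_i(Dh_i)^{-a_i}+E_i \tag{1}
$$

for the loss on domain $i$. Here $h$ is the mixture, $N$ the capacity and $D$ the number of tokens. The allocation $x^*$ minimizes $\sum_i h_ic_ix_i^{-b_i}$ under a capacity constraint.

In (1), the same exponents control the response to the mixture and the response to scale. This lets the authors fit at a single pair $(N,D)$ and predict at another. They assume disjoint tails, and support this assumption by showing that the fitting error stays small when overlap is added.

A law can fit at every scale, however, and still connect the scales incorrectly. We therefore ask: **do the losses of all mixtures at one scale determine the losses at other scales?**

- **Capacity competition does not determine scaling.** Overlap can reproduce the first term of (1) exactly while multiplying every true model-size exponent by any $r\ge1$. We characterize the changes of effective capacity that overlap can produce for all disjoint-tail models (Theorem 4.1).
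- **Noise reduction does determine scaling.** For self-similar corpora with arbitrary overlap, one token budget identifies the exponents and the overlap, even when the $E_i$ are unknown (Theorem 4.3).
- **The distinction affects the choice of mixture.** Two corpora can have exponentially close losses on a long-trained proxy, while the optimal mixture for one is worse than uniform on the other by a power of $D$ (Section 5).

## 2 Related Work

**Theories of Data Mixing.** Law (1) builds on the quantization model of Michaud et al. (2023) and the regression model of Lin et al. (2024). Capacity allocation also appears in Gu et al. (2025) and Li et al. (2026). The latter describe overlap through finitely many latent domains and fit at several model sizes. Wu et al. (2026) show, for aligned spectra, that a heavier-tailed auxiliary domain can improve the target's scaling exponent. These works compute losses from a data model. We study the inverse problem, and show that such an improvement can be entirely hidden from the capacity term.

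**Inverse Problems in Resource Allocation.** The closest mathematics concerns the Houthakker–Johansen production model. Henkin and Shananin (1990) characterize its profit functions by converting a threshold transform into a Laplace transform; see Agaltsov et al. (2017, Theorems 2.1–2.2). We borrow this conversion. Their uniqueness theorem uses all threshold levels, which here would mean all model sizes.

Their constant-elasticity example separates substitution from returns to scale, and is an analogue of Corollary 4.2 for equal domain exponents. That special case also follows from the classical use of stable variables to embed $\ell_p$ in $L_q$. To our knowledge, the construction for unequal exponents and the characterization in Theorem 4.1 are new. The proof uses Bochner subordination and the idea, due to Schoenberg (1938), of obtaining complete monotonicity by letting the dimension grow.

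**Unseen Mass.** Our noise term is a Poissonized missing mass, as in Hutter (2021). Raghunathan et al. (2017) extrapolate related quantities for several populations from counts of individual elements. We observe only the $K$ aggregate losses.

## 3 Preliminaries and Problem Description

### 3.1 Corpora with Arbitrary Overlap

A skill is a vector $p\in[0,\infty)^K\setminus\{0\}$, where $p_i$ is its frequency in domain $i$. A **corpus** is a Borel measure $\mu$ on skills with $\int\min(1,|p|)\,d\mu<\infty$. Continuous measures correspond to the Extended Quantization Model of Dai and Zheng. Counting measures correspond to commuting covariances in their Extended Linear Regression Model.

Let $\Delta^\circ$ be the open simplex. Given $h\in\Delta^\circ$, a model of capacity $N$ stores the mass $N$ of skills with the largest $\langle h,p\rangle$. Ties are split arbitrarily, and all skills are stored if their mass is less than $N$. The excess loss is

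$$
L_i^\mu(h\mid N,D)=\int_{\text{not stored}}p_i\,d\mu+\int_{\text{stored}}p_ie^{-D\langle h,p\rangle}\,d\mu. \tag{2}
$$

These are the approximation and bias terms of Dai and Zheng, with the learning rate absorbed into $D$. We omit the SGD variance, which they assume to be small relative to the bias. An experiment observes $L_i^\mu+E_i$, with $E_i$ unknown.

The limits $D\to\infty$ and $N\to\infty$ give

$$
\mathrm{Cap}_i^\mu(h,N)=\int_{\text{not stored}}p_i\,d\mu,\qquad
\mathrm{Noise}_i^\mu(h,D)=\int p_ie^{-D\langle h,p\rangle}\,d\mu.
$$

Note that $\mathrm{Noise}_i\le L_i\le\mathrm{Cap}_i+\mathrm{Noise}_i$.

**Power laws.** Domain $i$ is *Zipf with exponent* $\beta_i>1$ if $\mu\{p_i>t\}$ is a positive multiple of $t^{-1/\beta_i}$. A corpus is *self-similar with exponents* $\beta\in(1,\infty)^K$ if $\mu\{p_i>0\}>0$ for all $i$ and

$$
\mu(T_tA)=t\,\mu(A)\quad\text{for all }t>0\text{ and Borel }A,\qquad T_tp=(t^{-\beta_i}p_i)_i.
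$$

Every domain of a self-similar corpus is Zipf, and its overlap looks the same at every rank. This excludes trivial failures of extrapolation in which the corpus changes character beyond the ranks that the proxy reaches.

### 3.2 The Disjoint-Tail Corpus

Fix $C_i>0$ and $\alpha_i>1$, and put

$$
q_i=1/\alpha_i,\qquad a_i=1-q_i,\qquad b_i=\alpha_i-1,\qquad c_i=C_i/b_i.
$$

Let $\mu_0$ be the sum over $i$ of the images of Lebesgue measure on $(0,\infty)$ under $k\mapsto C_ik^{-\alpha_i}e_i$. It is self-similar with exponents $\alpha$. Define

$$
M(n)=\mu_0\{\langle n,p\rangle>1\}=\sum_i(C_in_i)^{q_i},
$$

and let the storage threshold $\lambda_0=\lambda_0(n,N)$ solve $M(n/\lambda_0)=N$. Direct integration gives

$$
\mathrm{Cap}_i^0(h,N)=c_i\Big(\frac{\lambda_0(h,N)}{C_ih_i}\Big)^{a_i},\qquad
\mathrm{Noise}_i^0(h,D)=q_i\Gamma(a_i)C_i^{q_i}(Dh_i)^{-a_i}. \tag{3}
$$

These are the first two terms of (1), with $x_i^*=(C_ih_i/\lambda_0)^{q_i}$. A shared head of size $H$ only replaces $N$ by $N+(K-1)H$, provided the constraints $x_i\ge H$ are slack, so we leave it out.

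## 4 Theoretical Framework for Extrapolation

### 4.1 Capacity Competition

An *effective capacity* is a $C^1$ bijection $g$ of $(0,\infty)$ with $g'>0$. A corpus $\mu$ **realizes** $g$ if

$$
\mathrm{Cap}_i^\mu(h,N)=\mathrm{Cap}_i^0(h,g(N))\qquad\text{for all }i,\ h\in\Delta^\circ,\ N>0.
$$

For such a corpus, the capacity term of (1) has zero fitting error at each model size, always with the same $b_i$. Only the coefficients move, from $c_i$ to $c_i(g(N)/N)^{-b_i}$.

Recall that a smooth function $\psi$ on $(0,\infty)$ is *completely monotone* if $(-1)^k\psi^{(k)}\ge0$ for all $k\ge0$. A *Bernstein function* is a nonnegative function with a completely monotone derivative.

**Theorem 4.1 (Realizable Effective Capacities).** *Let $g$ be an effective capacity and $\varphi=g'\circ g^{-1}$. The following are equivalent.*

1. *For every $K$ and every choice of $(C_i,\alpha_i)_{i\le K}$, some corpus realizes $g$.*
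2. *$\varphi$ is a Bernstein function.*

*The realizing corpus is unique, and is given explicitly by (8).*

The choice $\varphi=1$ returns $\mu_0$. The choice $\varphi(u)=1+u$ gives $g(N)=e^N-1$. Thus the capacity term can fit perfectly at every size while the loss decays exponentially in $N$. Powers of $u$ give self-similar corpora.

**Corollary 4.2 (Self-Similar Twins).** *Fix $K\ge2$ and a proxy capacity $N_0$.*

1. *For every $r\ge1$, the function $g(N)=N_0(N/N_0)^r$ is realized by a self-similar corpus $\mu^{(r)}$ with exponents $\beta_i=1+rb_i$. In particular, all these corpora have the same capacity term at $N_0$.*
2. *Suppose a corpus has Zipf domains with exponents $\beta_i$, and its capacity term at $N_0$ agrees with that of $\mu_0$ on $\Delta^\circ$, up to additive constants. Then $\beta_i\ge\alpha_i$ for all $i$.*

A model trained on domain $i$ alone has capacity loss proportional to $N^{-(\beta_i-1)}$. The fitted $b_i$ is therefore a sharp lower bound on the true model-size exponent, and the fit supplies no upper bound. Both results are proved in Appendix B.

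### 4.2 Noise Reduction

Call $\{p:p_1=\dots=p_K\}$ the *diagonal*. At a fixed $D$, a skill on the diagonal adds a constant to every noise term, so it cannot be separated from the $E_i$. For self-similar corpora this is the only ambiguity.

**Theorem 4.3 (Identification from One Token Budget).** *Let $\mu,\mu'$ be corpora with $K\ge2$. Suppose that, for one $D>0$, the vector $\mathrm{Noise}^\mu(h,D)-\mathrm{Noise}^{\mu'}(h,D)$ is constant on a nonempty open subset of $\Delta^\circ$. Assume one of the following.*

- *(a) Both corpora are self-similar, with possibly different exponents, and $\mu$ is not concentrated on the diagonal.*
- *(b) $\mu$-almost every skill off the diagonal is absent from at least one domain, and $\mu'$ is arbitrary.*

*Then $\mu=\mu'$ off the diagonal. In case (a), the exponents also coincide.*

It follows that, at every other budget, the two noise terms differ by a quantity independent of $h$. Every target then has the same data-limited optimal mixtures under both corpora.

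Case (b) requires no power law, and it applies to $\mu_0$. Hence a corpus whose noise term matches (3) at one budget *must* consist of those disjoint tails together with identically shared skills. The proof is in Appendix C.

## 5 Consequences at Finite Scales

Throughout this section, $\eta=1-1/r$, $g(N)=N_0(N/N_0)^r$, and $L^{(r)}$ is the loss (2) for $\mu^{(r)}$. The proofs are in Appendix D.

**Finite training.** The twins remain close when the proxy sees finitely many tokens. Put $\Lambda=D\lambda_0(h,N_0)$. Under $\mu_0$, this is the expected number of occurrences of the rarest stored skill.

**Proposition 5.1.** *If $\Lambda\ge2$, then for every $r\ge1$ and every $i$,*

$$
1\le\frac{L_i^{(r)}(h\mid N_0,D)}{\mathrm{Cap}_i^0(h,N_0)}\le1+e^{-\Lambda}.
$$

Training a fixed proxy for longer thus erases the evidence about $r$ from its final losses exponentially fast.

**Optimal mixtures.** When the target is domain 2, law (1) recommends $h=e_2$ at every scale, whatever positive parameters were fitted. This is optimal for $\mu_0$, but it can be far from optimal for the twins.

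**Proposition 5.2.** *Suppose $\alpha_1=\alpha_{\min}<\alpha_2$ and $r>1$. Fix $h\in\Delta^\circ$. As $D\to\infty$ with $N\ge D^{1/\beta_1}$,*

$$
L_2^{(r)}(e_2\mid N,D)=\Omega\big(D^{-a_2/(1-\eta q_2)}\big),\qquad
L_2^{(r)}(h\mid N,D)=O\big(D^{-a_2/(1-\eta q_1)}\big).
$$

Since $q_1>q_2$, the ratio grows as a power of $D$. The condition on $N$ includes $N\propto D$. For example, take $\alpha=(1.2,1.5)$ and $r=3$. The recommended mixture has excess loss $\Omega(D^{-3/5})$, while the uniform mixture achieves $O(D^{-3/4})$.

**Discrete spectra.** The phenomenon also occurs in the regression model.

**Proposition 5.3.** *Suppose $\eta<\alpha_{\min}/\alpha_{\max}$. Let $(p^{(k)})_k$ be a Poisson process with intensity $\mu^{(r)}$, and set $\mathbf H_i=\operatorname{diag}(p_i^{(k)})_k$. Almost surely, each $\mathbf H_i$ has finite trace, and its $k$-th largest eigenvalue is asymptotic to a constant times $k^{-\beta_i}$. For each fixed $h\in\Delta^\circ$, almost surely, the approximation error of the top-$N$ sketch on domain $i$ is $(1+o(1))\,\mathrm{Cap}_i^0(h,g(N))$ as $N\to\infty$.*

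## 6 Conclusion and Future Work

An exact fit of the noise term certifies its extrapolation in $D$, up to a constant that does not affect the choice of mixture. An exact fit of the capacity term does not certify its extrapolation in $N$, even for self-similar corpora.

This does not contradict the successful extrapolations reported by Dai and Zheng, but it suggests a test of them. Within the twin family, refitting at a second size $N$ multiplies $c_i$ by $(N/N_0)^{-(r-1)b_i}$, which reveals $r$.

Three questions remain open.

**The Intermediate Regime.** We treat the two limits of (2) exactly, and Proposition 5.1 covers long training. We do not know whether one finite pair $(N,D)$ identifies a general self-similar corpus.

**Stability.** Theorem 4.3 assumes exact losses. Practical use requires error bounds that account for finitely many runs and for SGD variance.

**All Compatible Exponents.** Corollary 4.2 places the compatible exponent vectors between a ray and an orthant. We have not determined the exact set.

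## Appendix A: Tools

We use two classical facts.

**(F1)** If $\varphi$ is a Bernstein function, there is a vaguely continuous family $(\nu_x)_{x>0}$ of sub-probability measures on $[0,\infty)$ with $\int e^{-uy}\nu_x(dy)=e^{-x\varphi(u)}$ (Schilling et al., 2012, Theorem 5.2).

**(F2)** A real function $\psi$ on $(0,\infty)$ is completely monotone if and only if

$$
\sum_{S\subseteq[k]}(-1)^{|S|}\psi\Big(m+\sum_{j\in S}t_j\Big)\ge0
$$

for all $k\ge0$ and all $m,t_j>0$ (Widder, 1941, Chapter IV). In particular, finite pointwise limits preserve complete monotonicity.

**The Laplace exponent.** For a corpus $\mu$, define

$$
F_\mu(n)=\int(1-e^{-\langle n,p\rangle})\,d\mu.
$$

Then $\mathrm{Noise}^\mu(h,D)=\nabla F_\mu(Dh)$. The function $F_\mu$ determines $\mu$, because $\partial_iF_\mu$ is the Laplace transform of $p_i\mu$. The identity $\mu(T_tA)=t\mu(A)$ is therefore equivalent to

$$
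F_\mu\big((t^{\beta_i}n_i)_i\big)=tF_\mu(n). \tag{4}
$$

**The training loss.** For $n\in(0,\infty)^K$, let $\lambda_\mu(n,\cdot)$ be the decreasing rearrangement of $\langle n,p\rangle$ under $\mu$. Put

$$
\Phi_\mu(n,N)=\int_N^\infty\lambda_\mu(n,s)\,ds.
$$

This is the least possible value of $\int_{\text{not stored}}\langle n,p\rangle\,d\mu$. Hence $\Phi_\mu(n,N)\le\langle n,\mathrm{Cap}^\mu(h,N)\rangle$, with equality at $n=h$. Consequently,

$$
\mathrm{Cap}^\mu(h,N)=\nabla_n\Phi_\mu(h,N) \tag{5}
$$

whenever the gradient exists. The function $\Phi_0=\Phi_{\mu_0}$ is smooth, by (3) and the implicit function theorem.

## Appendix B: Proofs for Capacity Competition

### B.1 Reduction to the Laplace Exponent

Given $g$ and $\varphi=g'\circ g^{-1}$, define

$$
\ell(n,N)=g'(N)\,\lambda_0(n,g(N)),\qquad
F_\varphi(n)=\int_0^\infty\!\!\int_0^{M(n/x)}e^{-x\varphi(u)}\,du\,dx. \tag{6}
$$

**Lemma B.1.** *The function $F_\varphi$ is finite. If $\mu$ realizes $g$, then $\lambda_\mu=\ell$ and $F_\mu=F_\varphi$. Conversely, if $\varphi(u)/u$ is nonincreasing and $F_\mu=F_\varphi$, then $\mu$ realizes $g$.*

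*Proof.* Let $n\in(0,\infty)^K$. We have $u<M(n/x)$ exactly when $x<\lambda_0(n,u)$. Integrating first in $x$ and then substituting $u=g(N)$ gives

$$
F_\varphi(n)=\int_0^\infty\frac{1-e^{-\varphi(u)\lambda_0(n,u)}}{\varphi(u)}\,du
=\int_0^\infty\big(1-e^{-\ell(n,N)}\big)\,dN. \tag{7}
$$

Also $\int_N^\infty\ell(n,s)\,ds=\Phi_0(n,g(N))<\infty$. Thus $F_\varphi(n)\le1+\Phi_0(n,g(1))$.

Suppose $\mu$ realizes $g$. By homogeneity in $n$, we have $\Phi_\mu(n,N)=\Phi_0(n,g(N))$. Differentiating in $N$ gives $\lambda_\mu=\ell$, and (7) then gives $F_\mu=F_\varphi$. The last identity extends to all $n\ge0$ by dominated convergence.

For the converse, put $u=g(N)$ and write

$$
\ell(n,N)=\frac{\varphi(u)}{u}\sum_i(C_in_i)^{q_i}\lambda_0(n,u)^{a_i}.
$$

This is strictly decreasing in $N$. Apply (7) to $tn$ for all $t>0$. It shows that the image of $\mu$ under $\langle n,\cdot\rangle$ and the image of Lebesgue measure under $\ell(n,\cdot)$ have the same Laplace exponent. The two images coincide, so $\lambda_\mu=\ell$. Therefore $\Phi_\mu(n,N)=\Phi_0(n,g(N))$, and (5) shows that $\mu$ realizes $g$. ∎

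Since $F_\mu$ determines $\mu$, the lemma also proves the uniqueness claim in Theorem 4.1.

### B.2 Proof of Theorem 4.1: Sufficiency

Let $\varphi$ be a Bernstein function, and take $\nu_x$ from (F1). Let $S_1,\dots,S_K$ be independent positive stable variables with $\mathbb Ee^{-tS_i}=e^{-t^{q_i}}$.

For $y>0$, let $\kappa_y$ be $y^{-1}$ times the law of $(C_iy^{\alpha_i}S_i)_i$. Its Laplace exponent is $(1-e^{-yM(n)})/y$. Let $\kappa_0$ be $\mu_0$ with axis $i$ weighted by $1/\Gamma(a_i)$. Its Laplace exponent is $M(n)$. Thus, for all $y\ge0$,

$$
F_{\kappa_y}(n)=\int_0^{M(n)}e^{-uy}\,du.
$$

Define

$$
\mu(A)=\int_0^\infty\!\!\int_{[0,\infty)}\kappa_y(xA)\,\nu_x(dy)\,dx. \tag{8}
$$

By Tonelli's theorem and (F1),

$$
F_\mu(n)=\int_0^\infty\!\!\int_{[0,\infty)}\int_0^{M(n/x)}e^{-uy}\,du\,\nu_x(dy)\,dx=F_\varphi(n).
$$

This is finite, so $\mu$ is a corpus. Since $\varphi$ is nonnegative and concave, $\varphi(u)/u$ is nonincreasing. Lemma B.1 shows that $\mu$ realizes $g$. ∎

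### B.3 Proof of Theorem 4.1: Necessity

**Step 1: A growth bound.** Take $K=1$ and $C_1=1$. Since $\lambda_\mu=\ell$ is nonincreasing, so is $\varphi(u)u^{-\alpha_1}$. Letting $\alpha_1\downarrow1$ shows that $\varphi(u)/u$ is nonincreasing.

**Step 2: A test integral.** Call $x\mapsto mx^{-s}$ a *monomial* if $m>0$ and $0\le s<1$. For $q\in(0,1)$ and a nonempty finite sum $f$ of monomials, put

$$
I_q[f]=\int_0^\infty x^{-q}e^{-x\varphi(f(x))}\,dx.
$$

Suppose the coefficients of $f$ sum to $\sigma$ and its exponents are at most $s<1$. For $x\ge1$ we have $\sigma x^{-s}\le f(x)\le\sigma$, so Step 1 gives

$$
x\varphi(f(x))\ge\varphi(\sigma)\,x^{1-s}.
$$

For $x\le1$ the integrand is at most $x^{-q}$. By dominated convergence, $I_q[f]$ is finite and continuous in the exponents and coefficients. Continuity persists when some, but not all, coefficients tend to zero.

The same bounds justify differentiating (6). For $n\ge0$ with $n_i>0$, this gives

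$$
\int p_ie^{-\langle n,p\rangle}\,d\mu=q_iC_i^{q_i}n_i^{-a_i}\,I_{q_i}\big[x\mapsto M(n/x)\big]. \tag{9}
$$

**Step 3: Alternating differences.** We claim that, for any monomials $f_1,\dots,f_k$,

$$
\sum_{S\subseteq[k]}(-1)^{|S|}I_q\Big[f+\sum_{j\in S}f_j\Big]\ge0. \tag{10}
$$

By continuity, we may assume that all exponents are positive. Form a disjoint-tail model with all $C_i=1$ and the following domains:

- domain $j$ for each $f_j$;
- one further domain for each monomial of $f$;
- an extra domain $0$ with $q_0=q$ and a coordinate $n_0>0$.

A monomial $mx^{-s}$ is represented by $q_j=s$ and $n_j=m^{1/s}$. Let $\mu$ realize $g$ for this model. Let $n^S$ be $n$ with the coordinates in $[k]\setminus S$ set to zero. The alternating sum of the left side of (9), taken with $i=0$ at the points $n^S$, equals

$$
\int p_0\,e^{-\langle n^\emptyset,p\rangle}\prod_{j=1}^k(1-e^{-n_jp_j})\,d\mu\ge0.
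$$

Dividing by $qn_0^{q-1}$ and letting $n_0\downarrow0$ proves (10).

**Step 4: Extracting $\varphi'$.** Take all monomials in (10) to be constants. By (F2), the function $m\mapsto I_q[m]=\Gamma(1-q)\varphi(m)^{q-1}$ is completely monotone. Hence $\varphi$ is smooth and nondecreasing. Together with Step 1, this gives $0\le\varphi'(u)\le\varphi(m)/m$ for $u\ge m$.

Now include the monomial $tx^{-q}$ among the $f_j$. By (10) and (F2), the function

$$
m\mapsto\frac{I_q[m]-I_q[m+tx^{-q}]}{t}
$$

is completely monotone. Its integrand is bounded by $(\varphi(m)/m)\,x^{1-2q}e^{-x\varphi(m)}$. As $t\downarrow0$, it therefore converges to

$$
\Gamma(2-2q)\,\varphi'(m)\,\varphi(m)^{2q-2}.
$$

Divide by $\Gamma(2-2q)$ and let $q\uparrow1$. By (F2), the limit $\varphi'$ is completely monotone. ∎

### B.4 Proof of Corollary 4.2

For part 1, we have $\varphi(u)=r(u/N_0)^\eta$ with $\eta=1-1/r\in[0,1)$. This is a Bernstein function, so a realizing corpus exists.

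To check self-similarity, substitute $u=t^ru'$ and $x=t^{1-r}x'$ in (6). Then $x\varphi(u)=x'\varphi(u')$ and $du\,dx=t\,du'\,dx'$. Since $\beta_i+r-1=r\alpha_i$,

$$
M\big((t^{\beta_i}n_i)_i/x\big)=t^rM(n/x').
$$

This proves (4). Finally, $F_\varphi(e_i)>0$, so $\mu^{(r)}\{p_i>0\}>0$.

For part 2, let $\bar\lambda=\lambda_\mu((1,\dots,1),N_0)$. For every $h\in\Delta^\circ$, almost every unstored skill satisfies $h_ip_i\le\bar\lambda$. Hence

$$
\mathrm{Cap}_i^\mu(h,N_0)\le\int_{p_i\le\bar\lambda/h_i}p_i\,d\mu=O\big(h_i^{-(1-1/\beta_i)}\big).
$$

On the other hand, $\lambda_0(h,N_0)\ge\max_jh_jC_jN_0^{-\alpha_j}$ is bounded away from zero on $\Delta^\circ$. By (3), $\mathrm{Cap}_i^0(h,N_0)=\Omega(h_i^{-a_i})$. Letting $h_i\to0$ gives $1-1/\beta_i\ge a_i$, that is, $\beta_i\ge\alpha_i$. ∎

## Appendix C: Proof of Theorem 4.3

Multiplying all skills by $D$ preserves the hypotheses, so assume $D=1$. Let $v$ be the constant difference of the noise terms, and fix $h^0$ in the given open set.

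**Step 1: What one budget observes.** Define

$$
\pi(p)=p-(\min_jp_j)(1,\dots,1).
$$

Let $m_i$ be the image under $\pi$ of the finite measure $p_ie^{-\langle h^0,p\rangle}\mu$. Define $m_i'$ from $\mu'$ in the same way. The coordinates of $h-h^0$ sum to zero, so

$$
\mathrm{Noise}_i^\mu(h,1)=\int e^{-\langle h-h^0,z\rangle}\,m_i(dz)\qquad(h\in\Delta^\circ).
$$

The quotient map identifies the range of $\pi$ with $\mathbb R^K/\mathbb R(1,\dots,1)$. The right side is thus a moment generating function in $K-1$ variables. Its values near zero determine the measure, so

$$
m_i-m_i'=v_i\delta_0. \tag{11}
$$

It follows that the noise terms differ by $v$ on all of $\Delta^\circ$. Since $\pi^{-1}(0)$ is the diagonal, deleting the diagonal from both corpora makes $v=0$.

**Step 2: Case (b).** Under $\mu$, almost every skill off the diagonal satisfies $\pi(p)=p$. Thus $m_i\{z\ne0:z_i=0\}=0$, and (11) gives the same for $m_i'$.

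Consider a skill off the diagonal whose minimum coordinate is positive and attained at $i$. It has $p_i>0$ and is mapped into $\{z\ne0:z_i=0\}$. Such skills therefore form a $\mu'$-null set.

Off the diagonal, $\pi$ is now the identity almost everywhere for both corpora. Equation (11) gives $p_i\mu=p_i\mu'$ there for every $i$, which proves case (b).

From now on assume (a). Differentiating (4) at $t=1$ gives

$$
F_\mu(h)=\sum_i\beta_ih_i\,\mathrm{Noise}_i^\mu(h,1), \tag{12}
$$

and likewise for $\mu'$ with its exponents $\beta'$.

We will also use the following observation. If the exponents of a self-similar corpus are not all equal, its diagonal is null. Indeed, the images of the diagonal under the maps $T_t$ are then pairwise disjoint, and the measure is $\sigma$-finite.

**Step 3: The smaller exponent when $K=2$.** Let $m$ be the image of $e^{-\langle h^0,p\rangle}\mu$ under $\pi$, restricted to $z\ne0$. On that set, $z_1\ne z_2$ and $(z_1-z_2)m=m_1-m_2$. By (11), the corpus $\mu'$ produces the same $m$. In particular, neither corpus is concentrated on the diagonal.

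By symmetry, assume that the smallest of the four exponents belongs to $\mu$. Label the domains so that $\beta_1\le\beta_2$, and so that $\mu\{p_1>p_2\}>0$ if $\beta_1=\beta_2$. Choose $c>0$ and a bounded set $B$ with $\mu(B)>0$ on which

- $p_1\ge c$, if $\beta_1<\beta_2$;
- $p_1-p_2\ge c$, if $\beta_1=\beta_2$.

Put $\varepsilon_t=ct^{-\beta_1}/2$. For large $t$, every $p\in T_tB$ satisfies $\pi(p)_1>\varepsilon_t$ and $e^{-\langle h^0,p\rangle}\ge1/2$. Since $\pi(p)_1\le p_1$,

$$
\tfrac12\,t\,\mu(B)\le m\{z_1>\varepsilon_t\}\le\mu'\{p_1>\varepsilon_t\}=O\big(t^{\beta_1/\beta_1'}\big).
$$

Thus $\beta_1'\le\beta_1$, and minimality gives $\beta_1'=\beta_1$.

**Step 4: The other exponent when $K=2$.** The difference $F_\mu-F_{\mu'}$ is affine on $\Delta^\circ$, because its gradient there is $v$. Subtracting the two versions of (12) shows that

$$
(\beta_2-\beta_2')\,h_2\,\mathrm{Noise}_2^\mu(h,1)
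$$

is affine in $h_2$. It tends to zero as $h_2\downarrow0$, by dominated convergence with the bound $h_2p_2e^{-h_2p_2}\le\min(1,p_2)$.

Suppose $\beta_2\ne\beta_2'$. Then $\mathrm{Noise}_2$ is constant for both corpora. Differentiating it twice along the simplex gives $p_2(p_1-p_2)^2=0$ almost everywhere for both. At least one of the corpora has unequal exponents, and hence a null diagonal. For that corpus $p_2=0$ almost everywhere, contradicting the definition of self-similarity. So $\beta_2=\beta_2'$.

**Step 5: General $K$.** For each $i$, choose $j$ with $\mu\{p_i\ne p_j\}>0$. Project both corpora onto $(p_i,p_j)$ and discard the origin. The projections are self-similar. By dominated convergence, their noise terms are the limits of $\mathrm{Noise}_i$ and $\mathrm{Noise}_j$ as the other weights tend to zero. They therefore differ by constants, and Steps 3–4 give $\beta_i=\beta_i'$.

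Now delete the diagonal from both corpora. The diagonal is either null or invariant under $T_t$, so (4) and (12) remain valid. By Step 1 we have $v=0$, so (12) gives $F_\mu=F_{\mu'}$ on $\Delta^\circ$. Every orbit $t\mapsto(t^{\beta_i}n_i)_i$ in $(0,\infty)^K$ meets $\Delta^\circ$. By (4), the two Laplace exponents agree everywhere, and hence so do the measures. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 5.1

The first integral in (2) equals $\mathrm{Cap}_i^0(h,N_0)$, so it remains to bound the second. For a rank $s\le N_0$, put

$$
u=g(s),\qquad t=\frac{\lambda_0(h,u)}{\lambda_0(h,N_0)}\ge1.
$$

By (3), the skills ranked after $s$ have total $p_i$-mass $t^{a_i}\,\mathrm{Cap}_i^0(h,N_0)$.

Since every $q_j<1$, the definition of $\lambda_0$ gives $u\ge N_0/t$. The skill at rank $s$ therefore satisfies

$$
D\langle h,p\rangle=D\ell(h,s)=r(u/N_0)^\eta\Lambda t\ge\Lambda\,rt^{1/r}\ge\Lambda(1+\log t).
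$$

The second integral, divided by the first, is thus at most

$$
\int_1^\infty a_it^{a_i-1}e^{-\Lambda}t^{-\Lambda}\,dt=\frac{a_ie^{-\Lambda}}{\Lambda-a_i}\le e^{-\Lambda}.\qquad∎
$$

### D.2 Proof of Proposition 5.2

Domain 2 is Zipf with exponent $\beta_2=r(\alpha_2-\eta)$. Its noise term at $h=e_2$ is therefore a positive multiple of

$$
D^{-(1-1/\beta_2)}=D^{-a_2/(1-\eta q_2)}.
$$

This proves the lower bound.

For fixed $h\in\Delta^\circ$, use (9) and $M(Dh/x)\ge(C_1Dh_1/x)^{q_1}$. For constants $c,C>0$,

$$
\mathrm{Noise}_2(h,D)\le CD^{-a_2}\int_0^\infty x^{-q_2}\exp\big(-cD^{\eta q_1}x^{1-\eta q_1}\big)\,dx
=O\big(D^{-a_2/(1-\eta q_1)}\big).
$$

Since $\lambda_0(h,u)=O(u^{-\alpha_1})$ as $u\to\infty$, equation (3) gives $\mathrm{Cap}_2(h,N)=O(N^{-r\alpha_1a_2})$. We have $r\alpha_1/\beta_1=1/(1-\eta q_1)$, so the capacity term obeys the same bound as the noise term when $N\ge D^{1/\beta_1}$. ∎

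### D.3 Proof of Proposition 5.3

The traces are almost surely finite because $\int\min(1,|p|)\,d\mu^{(r)}<\infty$. Since domain $i$ is Zipf, the $k$-th largest eigenvalue of $\mathbf H_i$ is a constant times $\tau_k^{-\beta_i}$, where the $\tau_k$ are unit-rate Poisson arrival times. The law of large numbers gives $\tau_k/k\to1$.

Fix $h$, and label each point $p$ by the number $s$ with $\langle h,p\rangle=\ell(h,s)$. The labels $s_1<s_2<\cdots$ form a unit-rate Poisson process. Let $Z(s)$ be the sum of $p_i$ over points with label greater than $s$. The approximation error of the top-$N$ sketch is $Z(s_N)$.

The mean and variance formulas for Poisson sums give

$$
\mathbb EZ(s)=\mathrm{Cap}_i^0(h,g(s)),\qquad
\operatorname{Var}Z(s)\le\frac{\ell(h,s)}{h_i}\,\mathbb EZ(s).
$$

As $u\to\infty$, the threshold $\lambda_0(h,u)$ is asymptotic to a positive multiple of $u^{-\alpha_{\min}}$. Hence $\mathbb EZ(s)$ is asymptotic to a positive multiple of $s^{-r\alpha_{\min}a_i}$, and

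$$
\frac{\operatorname{Var}Z(s)}{(\mathbb EZ(s))^2}=O\big(s^{\,r(\eta-\alpha_{\min}/\alpha_i)}\big).
$$

The exponent is negative by hypothesis. Chebyshev's inequality and the Borel–Cantelli lemma give $Z(s)/\mathbb EZ(s)\to1$ almost surely along $s=(1+\varepsilon)^j$, for every rational $\varepsilon>0$. Since $Z$ is monotone and its mean is asymptotic to a power, the limit holds along all $s\to\infty$. Finally, $s_N/N\to1$ almost surely, so $Z(s_N)/\mathbb EZ(N)\to1$. ∎
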